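# Calibration and Omniprediction for Label-Symmetric Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

General methods for learning or certifying a multiclass predictor that serves every proper loss use a number of samples exponential in the number of labels $K$. We determine this cost for the losses that treat all labels alike, a class that includes every top-$T$, ranking and abstention problem with label-independent prices. For $1/K\le\varepsilon\le\varepsilon_0$, auditing calibration and omniprediction against calibrated predictors both have sample complexity $\exp\big(\Theta(\varepsilon^{-1}\log(1+\sqrt{\varepsilon\log K}))\big)$. This is polylogarithmic in $K$ at every fixed accuracy, and polynomial in $K$ exactly when $\varepsilon\gtrsim1/\log K$. For auditing at fixed $\varepsilon$ with $1/(2\varepsilon)$ not an integer, we obtain the exact order, $(\log K)^{\frac23\lfloor 1/(2\varepsilon)\rfloor}$. If losses may distinguish $s$ categories of labels, the exponent grows linearly in $s$, so exponential cost is unavoidable without symmetry.

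## 1 Introduction

A probabilistic classifier is calibrated when its forecast equals the conditional distribution of the label given that forecast. A decision maker can then take the forecast at face value, whatever the loss. Omniprediction asks for one predictor that matches a class of benchmark predictors under every loss in a family (Gopalan et al., 2022). With two labels, an omnipredictor for all bounded proper losses costs little more than minimizing a single loss (Okoroafor et al., 2025), and calibration can be tested in a way that supports decisions (Rossellini et al., 2025).

With $K$ labels, however, the general methods pay exponentially. The omnipredictor of Hu et al. (2026) uses about $\varepsilon^{-(K+1)}$ samples, and auditing full calibration needs exponentially many samples in $K$ (Gopalan et al., 2024). The latter authors ask which strong guarantees can be had at polynomial cost. The known answers bound the number of actions, restrict the losses to a finite list, or consider only binary questions about the label. These restrictions leave out a common use of a classifier with many labels: returning a ranked list of any length, at prices chosen by the user.

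We settle the question for all decision problems that are invariant under relabeling, with no limit on the number of actions and no smoothness assumption. The answer is governed by
$$\Lambda(K,\varepsilon):=\frac1\varepsilon\log\Big(1+\sqrt{\varepsilon\log K}\Big).$$
For both omniprediction and auditing, the logarithm of the sample complexity is $\Theta(\Lambda)$. At fixed $\varepsilon$ the cost is $(\log K)^{\Theta(1/\varepsilon)}$, doubly exponentially smaller than the general bounds. Our omniprediction lower bound holds even when the task is to combine two predictors that are both exactly calibrated.

A symmetric loss sees a forecast and a label only through the sorted forecast and the rank of the label. If the loss is proper, it is also monotone in the rank. Two forecasts with the same ranking are therefore nearly interchangeable when their top-$T$ masses are close for every $T$. We show that $\exp(O(\Lambda))$ sorted forecasts suffice at this resolution. We then construct $\exp(\Omega(\Lambda))$ forecasts that a single symmetric decision problem separates with a margin, which gives the matching lower bounds.

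## 2 Related Work

**Multiclass calibration.** Confidence and top-label calibration check the largest probability (Guo et al., 2017; Gupta and Ramdas, 2022). Gupta et al. (2021) check the top-$T$ mass for one $T$ at a time, and Rahimi et al. (2020) learn recalibration maps that preserve the ranking. Decision calibration has polynomial sample complexity for a bounded number of actions (Zhao et al., 2021). Gopalan et al. (2024) show that auditing it is computationally hard, and they audit a notion aimed at fixed label subsets in time $K^{O(1/\varepsilon)}$. Finocchiaro et al. (2026) reduce the dimension for a given discrete task. Peng (2025) achieves online calibration in polynomially many rounds at fixed accuracy, without competing against other predictors or auditing a given one. We cover all symmetric tasks at once, at a cost below every power of $K$ when $\varepsilon$ is fixed.

**Omniprediction.** Gopalan et al. (2023) reduce omniprediction to making the residual uncorrelated with a family of tests. Noarov et al. (2025) pass such tests in high dimensions by no-regret learning, and Okoroafor et al. (2025) convert online guarantees to batch ones. Our learner follows this template. The general multiclass problem is studied by Hu et al. (2026) and, with $K$ treated as a constant, in arXiv:2612.32399. Our contributions are the small family of tests, the proof that its size is necessary, and the resulting joint dependence on $K$ and $\varepsilon$.

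**Sorted scores and monotone distributions.** Meghrazi and Li (2026) reduce a label-symmetric conformal procedure to the sorted scores and the rank of the label, and Lemma 1 uses the same two coordinates. Geometric binning of decreasing distributions is due to Birgé (1987). We also use the entropy of convex functions (Bronshtein, 1976) and optimal closeness testing (Chan et al., 2014).

## 3 Symmetric Losses and Sorted Forecasts

Logarithms are natural, and $c$, $C$ and $\varepsilon_0$ denote positive universal constants. All proofs are in Appendix A.

**Definition 1 (Setting).** The labels are $\mathcal Y=[s]\times[k]$, so there are $s$ categories and $K=sk$ labels. Forecasts are elements of the simplex $\Delta$ on $\mathcal Y$, and $e_y$ is the point mass at $y$. A *relabeling* is a permutation of $\mathcal Y$ that preserves each category. We write $\mathcal L$ for the class of measurable losses $\ell:\Delta\to[0,1]^{\mathcal Y}$ that are

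- proper: $\langle\ell(v),v\rangle\le\langle\ell(v'),v\rangle$ for all $v,v'$, and
- symmetric: $\ell(\sigma v)=\sigma\ell(v)$ for every relabeling $\sigma$.

We write $\ell(v,y)$ for the entry of $\ell(v)$ at $y$.

The main case is $s=1$, where all labels are treated alike. Any finite set $A\subset[0,1]^{\mathcal Y}$ of utility vectors that is closed under relabelings defines a loss $\ell_A\in\mathcal L$: we let $1-\ell_A(v)$ be the average of the maximizers of $\langle a,v\rangle$ over $a\in A$.

**Definition 2 (Sorted forecast and rank).** We view vectors in $\mathbb R^{\mathcal Y}$ as $s\times k$ arrays, and call one *sorted* if its rows are nonincreasing. Let $G(v)$ be $v$ with each row sorted, ties broken by index, and let $R(v,y)\in\mathcal Y$ be the position to which $y$ moves. We define
$$\|z\|:=\sum_{b=1}^s\max_{0\le T\le k}\Big|\sum_{i\le T}z(b,i)\Big|.$$

For $s=1$, $\|G(v)-G(v')\|$ is the largest difference between the top-$T$ masses of $v$ and $v'$.

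**Lemma 1 (Reduction).** *For $\ell\in\mathcal L$ and a sorted forecast $g$, the vector $a_g:=1-\ell(g)$ is sorted, and $1-\ell(v,y)=a_{G(v)}(R(v,y))$ for all $v,y$. Every sorted $a\in[0,1]^{\mathcal Y}$ satisfies $|\langle a,z\rangle|\le\|z\|$. The value $u(v):=1-\langle\ell(v),v\rangle$ satisfies $|u(v)-u(v')|\le\|G(v)-G(v')\|$.*

**Definition 3 (Sorted calibration error).** A random forecast $V$ of a label $Y$ is *calibrated* if $\mathbb E[e_Y\mid V]=V$. Its sorted calibration error is
$$\mathrm{SCE}(V):=\mathbb E\,\big\|\,\mathbb E[e_{R(V,Y)}\mid G(V)]-G(V)\big\|.$$

A calibrated forecast has error zero. A small error has two consequences for decisions.

**Proposition 1 (Decision guarantees).** *For every $\ell\in\mathcal L$,*
$$|\mathbb E\ell(V,Y)-\mathbb E\langle\ell(V),V\rangle|\le\mathrm{SCE}(V).$$
*If $V'(y)=g'(R(V,y))$, where the sorted forecast $g'$ is a function of $G(V)$, then $\mathbb E\ell(V,Y)\le\mathbb E\ell(V',Y)+2\,\mathrm{SCE}(V)$.*

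Every symmetric decision maker thus predicts their own loss accurately, and gains little from any recalibration of the sorted forecast that keeps the ranking.

## 4 Counting Forecasts

For $k\ge3$, $\varepsilon\le1$ and $t\ge1$, we have
$$\Lambda(k,\varepsilon/t)\le t\Lambda(k,\varepsilon),\qquad \Lambda(k,\varepsilon)\ge\varepsilon^{-1/2}\log\big(1+\sqrt{\log k}\big).\tag{1}$$
By the second inequality, factors polynomial in $s$, $1/\varepsilon$ and $\log k$ are absorbed into $\exp(O(s\Lambda))$.

**Proposition 2 (Net).** *For $k\ge3$ and $0<\eta\le1/2$, there is a set $\mathcal G$ of forecasts with strictly decreasing rows such that every sorted forecast is within $\eta$ of $\mathcal G$ in $\|\cdot\|$, and $\log|\mathcal G|\le Cs\Lambda(k,\eta)$.*

Given such a net, let $g(v)$ be an element nearest to $G(v)$. We define the *rounding* $r(v)$ by $r(v)(y):=g(v)(R(v,y))$. It ranks the labels as $v$ does.

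For a lower bound, it is not enough that many forecasts be far apart. One decision problem must prefer a different action at each of them. Below, $e_1$ and $e_2$ are the point masses at the labels $(1,1)$ and $(1,2)$.

**Proposition 3 (Separated family).** *Suppose $0<\gamma\le1/12288$ and $k\ge48/\gamma$. There are $M\ge\exp(cs\Lambda(k,\gamma))$ sorted forecasts $p_j$ and sorted vectors $a_j\in[0,3/4]^{\mathcal Y}$ such that*
$$\langle a_j-a_{j'},p_j\rangle\ge\gamma\quad\text{for all }j\ne j'.$$
*Moreover, $\langle a_j,e_1-e_2\rangle=0$, and $v_{j,\theta}:=p_j+\theta(e_1-e_2)/4$ is a forecast for $|\theta|\le1$ and is sorted for $0\le\theta\le1$.*

The forecasts are mixtures of uniform distributions on lists whose lengths form a geometric grid. We make the mixing weights symmetric under reflection of the grid. The payoff matrix then becomes a positive definite kernel, whose smallest eigenvalue gives the margin.

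## 5 Omniprediction

In the theorems of this section and the next, $1/k\le\varepsilon\le\varepsilon_0$ and $\Lambda=\Lambda(k,\varepsilon)$. Data are i.i.d. pairs $(X,Y)$. A learned predictor may be randomized, with randomness independent of $Y$ given $X$.

**Definition 4 (Omnipredictor).** Let $\mathcal H$ be a finite class of maps from inputs to $\Delta$. A predictor $f$ is an *$\varepsilon$-omnipredictor* if
$$\mathbb E\ell(f(X),Y)\le\mathbb E\ell(h(X),Y)+\varepsilon$$
for every $\ell\in\mathcal L$ and every $h\in\mathcal H$ for which $h(X)$ is calibrated.

**Theorem 1 (Upper bound).** *There is a learner that uses*
$$n=\exp(Cs\Lambda)+C\varepsilon^{-2}\log(|\mathcal H|/\delta)$$
*samples and, with probability at least $1-\delta$, returns an $\varepsilon$-omnipredictor $f$ with $\mathrm{SCE}(f(X))\le\varepsilon$. On the same event, every $h\in\mathcal H$, calibrated or not, and every $\ell\in\mathcal L$ satisfy*
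$$\mathbb E\ell(f(X),Y)\le\mathbb E\ell(r(h(X)),Y)+\varepsilon,$$
*where $r$ rounds to a net of radius $\varepsilon/8$. Given the net, the running time is polynomial in $K$, $|\mathcal H|$ and $n$.*

**Theorem 2 (Lower bound).** *There is a class $\mathcal H$ of two predictors for which every learner that returns an $\varepsilon$-omnipredictor with probability $2/3$ needs $\exp(cs\Lambda)$ samples. This holds even if both predictors are promised to be calibrated and the law of $X$ is known.*

For $s=1$, we have $\Lambda=O(\log K)$ exactly when $\varepsilon=\Omega(1/\log K)$, so this is the threshold for polynomial sample complexity. At the other extreme, take $\varepsilon=\varepsilon_0$, $k=\lceil1/\varepsilon_0\rceil$ and $s=K/k$. Theorem 2 then shows that combining two calibrated predictors for all proper losses needs $\exp(\Omega(K))$ samples.

A benchmark that is not calibrated has to be rounded or otherwise restricted. The reason is that a discontinuous loss can encode the labels in the way it breaks near-ties.

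**Proposition 4 (Unrestricted benchmarks).** *Suppose $s=1$, $k\ge3$ and $\varepsilon\le10^{-3}$. If Definition 4 is required for every $h\in\mathcal H$, then no finite sample size suffices for all classes of two predictors.*

## 6 Auditing

An auditor receives i.i.d. pairs $(V,Y)$ from a given predictor. As with the distance to calibration (Błasiok et al., 2023), we allow the forecasts to move slightly before measuring their error.

**Definition 5 (Auditor).** An *$\varepsilon$-perturbation* of $V$ is a random forecast $V'$, independent of $Y$ given $V$, with $R(V',\cdot)=R(V,\cdot)$ and $\|G(V')-G(V)\|\le\varepsilon$. With probability at least $2/3$, an *$\varepsilon$-auditor* must

- accept if $V$ is calibrated, and
- reject if every $\varepsilon$-perturbation $V'$ has $\mathrm{SCE}(V')>2\varepsilon$.

Let $n_{\rm audit}$ be the smallest sample size of an $\varepsilon$-auditor.

**Theorem 3 (Auditing).** *$\exp(cs\Lambda)\le n_{\rm audit}\le\exp(Cs\Lambda)$.*

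**Theorem 4 (Exact order).** *Suppose $s=1$, and fix $\varepsilon$ such that $1/(2\varepsilon)$ is not an integer. As $K\to\infty$,*
$$n_{\rm audit}=\Theta_\varepsilon\Big((\log K)^{\frac23\lfloor1/(2\varepsilon)\rfloor}\Big).$$

In both theorems the auditor certifies an explicit perturbation, the rounding $r(V)$, to which Proposition 1 then applies. An auditor also need not read the whole forecast.

**Proposition 5 (Query access).** *For $s=1$, there is an $\varepsilon$-auditor that accesses each forecast only by sampling labels from it and evaluating their probabilities and that of the true label. It uses $(\varepsilon^{-1}\log K)^{O(1/\varepsilon)}$ examples, queries and arithmetic operations.*

For a model of strings of length $m$ over a fixed alphabet, $\log K=O(m)$. At fixed accuracy, this audit is polynomial in $m$.

## 7 Conclusion & Discussion

**Conclusion.** For label-symmetric losses, we determined the logarithm of the sample complexity of auditing and omniprediction up to universal constants. The exponential dependence on the number of labels becomes polylogarithmic at fixed accuracy, and it cannot be removed entirely.

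**Limitations.** Apart from Theorem 4, the bounds match only up to constants in the exponent. We have not optimized these constants, and $\varepsilon_0$ is small. The lower bounds do not cover $\varepsilon<1/k$. Our omnipredictor is randomized. The sorted calibration error does not control the gain from changing the ranking.

**Open questions.** The exact power of $\log K$ for omniprediction at fixed $\varepsilon$ is unknown. It would also be useful to know which smaller groups of relabelings, such as the automorphisms of a label hierarchy, still allow polynomial sample complexity.

# Appendix

## A Proofs

Besides standard concentration inequalities, we use three published results.

**(B)** For $0<\eta\le1$, the convex $1$-Lipschitz functions on $[0,1]$ that vanish at $0$ can be partitioned into $\exp(C\eta^{-1/2})$ classes of uniform diameter at most $\eta$ (Bronshtein, 1976).

**(H)** With $N$ experts, $n$ rounds and gains in an interval of length $w$, exponential weights has average regret at most $w\sqrt{\log N/(2n)}$ on every sequence (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

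**(T)** There is $\tau_0>0$ such that the following holds for $\tau\le\tau_0$. Deciding with error probability $1/3$ whether two distributions on $N$ points are equal or at total variation distance at least $\tau$ takes $\Theta(N^{2/3}\tau^{-4/3}+N^{1/2}\tau^{-2})$ samples from each. The test runs in polynomial time (Chan et al., 2014).

### A.1 Symmetric losses

**Proof of Lemma 1.** The relabeling $R(v,\cdot)$ carries $v$ to $G(v)$, so symmetry gives the identity for $\ell(v,y)$.

Let $\sigma$ swap two labels $y,y'$ of one category. If $g(y)=g(y')$, symmetry gives $a_g(y)=a_g(y')$. In general, properness gives
$$0\le\langle a_g-\sigma a_g,g\rangle=(a_g(y)-a_g(y'))(g(y)-g(y')).$$
Hence $a_g$ is sorted.

A sorted $a$ is the average over $t\in[0,1]$ of the indicators of $\{a>t\}$, and each of these sets is a prefix in every row. This gives $|\langle a,z\rangle|\le\|z\|$. Finally,
$$u(v')\ge\langle a_{G(v)},G(v')\rangle\ge u(v)-\|G(v)-G(v')\|,$$
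and we may exchange $v$ and $v'$. ∎

**Proof of Proposition 1.** Write $G=G(V)$ and $R=R(V,Y)$. If a sorted $a\in[0,1]^{\mathcal Y}$ is a function of $G$, Lemma 1 gives $|\mathbb Ea(R)-\mathbb E\langle a,G\rangle|\le\mathrm{SCE}(V)$. Taking $a=a_G$ gives the first claim. For the second, apply the bound to $a_G$ and $a_{g'}$, and use $\langle a_{g'},G\rangle\le\langle a_G,G\rangle$. ∎

### A.2 Counting forecasts

**Proof of Proposition 2.** First let $s=1$. A sorted forecast is a mixture of the uniform distributions on $[S]$, for a random $S\in[k]$. Its top-$T$ mass is $\Phi(\log T)$, where
$$\Phi(x):=\mathbb E\min\{1,e^x/S\},\qquad 0\le x\le A:=\lceil\log k\rceil.$$
Almost everywhere, $\Phi'(x)=\Phi(x)-\mathbb P(S\le e^x)$. This is a difference of two nondecreasing functions with values in $[0,1]$.

Let $B:=\lceil20/\eta\rceil$, and record $\lfloor B\Phi(i)\rfloor$ for $i=0,\dots,A$. The record is nondecreasing and ends at $B$, so it takes at most $\binom{A+B}{B}$ values. Call $[i-1,i]$ *active* if the record increases there. There are $m\le\min\{A,B\}$ active intervals.

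If $m\ge1$, place the active intervals side by side, in order, and integrate $\Phi'$ along them. The result is $\psi_1-\psi_2$, where $\psi_1,\psi_2$ are convex and $1$-Lipschitz on $[0,m]$ and vanish at $0$. By (B) and rescaling, each lies in one of $\exp(C\sqrt{mB})$ classes of diameter at most $1/B$.

Consider two functions $\Phi$ with the same record and the same two classes. They differ by at most $1/B$ at integers and on inactive intervals. Their increments within an active interval differ by at most $4/B$. They are therefore within $5/B\le\eta/4$ everywhere. The logarithm of the number of resulting classes is at most
$$\log\binom{A+B}{B}+C\sqrt{B\min\{A,B\}}\le C'B\log\big(1+\sqrt{A/B}\big)\le C''\Lambda(k,\eta).$$
For the first inequality, bound the binomial coefficient by $(e(1+A/B))^B$ if $A\ge B$, and by $(e(1+B/A))^A\le e^{3\sqrt{AB}}$ otherwise. Choose one forecast from each class.

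For general $s$, write each row as its mass times a distribution on $[k]$. Approximate each of these distributions within $\eta/4$ as above. Approximate the vector of masses within $\eta/4$ in $\ell_1$, using $(C/\eta)^s$ probability vectors. The total error is at most $\eta/2$, and (1) gives the size bound. Mixing in a small amount of a fixed forecast with strictly decreasing rows completes the construction. ∎

**Proof of Proposition 3.** *Parameters.* Put $L:=\log k$ and
$$d:=\Big\lfloor\min\Big\{\frac1{192\gamma},\sqrt{\frac{L}{12288\gamma}}\Big\}\Big\rfloor,\qquad\beta:=192\gamma d,\qquad m:=\Big\lfloor\frac L{4\beta d}\Big\rfloor.$$
Then $d\ge1$, $\beta\le1$ and $m\ge16$. Since $d$ is at least half the minimum, $\beta\ge\min\{1/2,\sqrt{3\gamma L/4}\}$, and hence $\beta\sqrt k\ge6$.

*Lists.* Let $t_i:=\sqrt k\,e^{\beta i}$ for $i\in[2dm]$. These numbers are at most $k$ and at least $6$ apart. Define the sorted vector $I_i\in[0,1]^k$ by $I_i(y):=\min\{1,(t_i-y+1)_+\}$. Its entries sum to $t_i$, and
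$$\langle I_i,I_{i'}/t_{i'}\rangle=e^{-\beta(i'-i)_+}-\zeta_i\mathbf 1\{i=i'\},\qquad0\le\zeta_i\le\frac1{4\sqrt k}.\tag{2}$$

Let $Q(\nu,\nu'):=\sum_{i,i'}\nu(i)\nu'(i')e^{-\beta|i-i'|}$. The symbol of this Toeplitz form is at least $\tanh(\beta/2)$, so $Q(z,z)\ge(\beta/3)\|z\|_2^2$. Suppose that the probability vectors $\nu,\nu'$ are invariant under the reflection $i\mapsto2dm+1-i$. Averaging the following sum with its reflection gives
$$\sum_{i,i'}\nu'(i)\nu(i')e^{-\beta(i'-i)_+}=\tfrac12+\tfrac12Q(\nu',\nu).\tag{3}$$

*Code.* Choose greedily a code in $[m]^{s\times d}$ with Hamming distance at least $sd/2$. Each word excludes at most $2^{sd}m^{sd/2}$ words, so the code has $M\ge m^{sd/4}$ words.

If $\gamma L\le1/3$, then $d\ge c\sqrt{L/\gamma}\ge c\Lambda(k,\gamma)$. Otherwise, $d\ge1/(384\gamma)$ and $m\ge\lfloor48\gamma L\rfloor\ge1+\sqrt{\gamma L}$. In both cases $\log M\ge cs\Lambda(k,\gamma)$.

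Split $[dm]$ into $d$ blocks of length $m$. Row $b$ of word $j$ selects one index in each block. Let $\nu_{jb}$ be uniform on these $d$ indices and their reflections. Then $\|\nu_{jb}\|_2^2=1/(2d)$, and for $j\ne j'$,
$$\frac1s\sum_b\|\nu_{jb}-\nu_{j'b}\|_2^2\ge\frac1{2d}.$$

*Margin.* Let $q_j$ have rows $s^{-1}\sum_i\nu_{jb}(i)I_i/t_i$, and let $\bar a_j$ have rows $\sum_i\nu_{jb}(i)I_i$. Put $\kappa_j:=\frac1{4s}\sum_bQ(\nu_{jb},\nu_{jb})\in[0,1/4]$. By (2) and (3),
$$
\begin{aligned}
\big(\langle\bar a_j,q_j\rangle-\kappa_j\big)-\big(\langle\bar a_{j'},q_j\rangle-\kappa_{j'}\big)
&\ge\frac1{4s}\sum_bQ(\nu_{jb}-\nu_{j'b},\nu_{jb}-\nu_{j'b})-\frac1{8d\sqrt k}\\
&\ge\frac\beta{24d}-\frac\beta{48d}=4\gamma.
\end{aligned}
$$
Set $p_j:=q_j/2+(e_1+e_2)/4$ and $a_j:=\bar a_j/2+(1/4-\kappa_j)/4$. Since $\bar a_j$ equals $1$ at the first two labels,
$$\langle a_{j'},p_j\rangle=\tfrac14\big(\langle\bar a_{j'},q_j\rangle-\kappa_{j'}\big)+\tfrac5{16}.$$
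This gives the margin $\gamma$. The remaining claims are immediate from the definitions. ∎

### A.3 The omnipredictor

Fix a net $\mathcal G$ of radius $\eta$. A *rule* $J$ assigns a sign and a length $T\in\{0,\dots,k\}$ to each pair $(g,b)\in\mathcal G\times[s]$. Let $J(v)\in\{-1,0,1\}^{\mathcal Y}$ be the vector that, in category $b$, equals the sign assigned to $(g(v),b)$ on the top $T$ labels of $v$, and is zero elsewhere. There are $(2k+2)^{s|\mathcal G|}$ rules.

By the definition of $\|\cdot\|$, every random forecast $V$ satisfies
$$\mathrm{SCE}(r(V))\le\eta+\sum_{g\in\mathcal G}\big\|\mathbb E[(e_{R(V,Y)}-G(V))\mathbf 1\{g(V)=g\}]\big\|=\eta+\max_J\mathbb E\langle J(V),e_Y-V\rangle.\tag{4}$$

**Proof of Theorem 1.** Take $\eta=\varepsilon/8$. Let $\mathcal W$ consist of the tests $w(x,p)=J(p)$ and $w(x,p)=J(h(x))$, over all rules $J$ and all $h\in\mathcal H$.

*Algorithm.* We run exponential weights over $\mathcal W$. Let $w_t$ be the mixture of tests in round $t$.

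For an input $x$, run a second copy of exponential weights over the labels for $m:=\lceil2\eta^{-2}\log K\rceil$ steps. When its current distribution is $p^i$, give it the gain vector $w_t(x,p^i)$. Let $\pi_t(x)$ be uniform on $p^1,\dots,p^m$. By (H),
$$\mathbb E_{p\sim\pi_t(x)}\langle w_t(x,p),e_y-p\rangle\le\eta\quad\text{for all }x,y.$$
After observing $(X_t,Y_t)$, give test $w$ the gain
$$\mathbb E_{p\sim\pi_t(X_t)}\langle w(X_t,p),e_{Y_t}-p\rangle\in[-2,2].$$
At a new input $X$, draw $t$ uniformly from $[n]$, draw $P\sim\pi_t(X)$, and output $f(X):=r(P)$.

*The tests are passed.* The mixture gains at most $\eta$ in each round. By (H), every test has average gain at most $\eta+\sqrt{8\log|\mathcal W|/n}$. Since $\pi_t$ depends only on earlier samples, Azuma's inequality and a union bound give, with probability at least $1-\delta$,
$$\max_{w\in\mathcal W}\mathbb E\langle w(X,P),e_Y-P\rangle\le\eta+2\sqrt{8\log(|\mathcal W|/\delta)/n}\le2\eta.\tag{5}$$
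The last step holds for $n\ge32\eta^{-2}\log(|\mathcal W|/\delta)$, which is within the stated bound by Proposition 2 and (1). By (4), $\mathrm{SCE}(f(X))\le3\eta$.

*Losses.* Fix $\ell\in\mathcal L$ and let $a(v):=1-\ell(r(v))$. By Lemma 1,
$$\langle a(v),v\rangle\ge u(r(v))-\eta\ge u(v)-2\eta.\tag{6}$$
Decomposing the sorted vectors $a_g$ into level sets shows that the maps $a$ and $-a$ are convex combinations of rules. Using (5), then (6), then properness, then (5) again, we obtain
$$
\begin{aligned}
\mathbb E\langle a(P),e_Y\rangle&\ge\mathbb E\langle a(P),P\rangle-2\eta\ge\mathbb Eu(P)-4\eta\\
&\ge\mathbb E\langle a(h(X)),P\rangle-4\eta\ge\mathbb E\langle a(h(X)),e_Y\rangle-6\eta.
\end{aligned}
$$
This proves the claim for rounded benchmarks. If $h(X)$ is calibrated, (6) gives
$$\mathbb E\langle a(h(X)),e_Y\rangle=\mathbb E\langle a(h(X)),h(X)\rangle\ge1-\mathbb E\ell(h(X),Y)-2\eta,$$
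so the excess loss is at most $8\eta=\varepsilon$.

*Time.* Within each of the $|\mathcal H|+1$ families of tests, the cumulative gain of $J$ is a sum over pairs $(g,b)$. Each term depends only on the choice that $J$ makes at that pair. The weights and their normalizing constants therefore factorize, and can be computed in polynomial time. ∎

### A.4 Lower bounds for omniprediction

Both proofs use the following observation. Suppose that each of $M$ types has an independent uniform hidden bit, and that an example depends only on the bit of its own type. After at most $M/10$ examples, any procedure guesses the bit of a uniformly random type incorrectly with probability at least $0.45$. Since $1/16+1/3<0.45$,

> **(D)** no procedure with at most $M/10$ examples achieves an error rate of at most $1/16$ with probability $2/3$.

**Proof of Theorem 2.** Apply Proposition 3 with $\gamma=2^{14}\varepsilon$.

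*Distributions.* An input is a pair $(j,x)\in[M]\times[4]$, with $j$ uniform and $x$ independent of $j$. Type $j$ has a hidden state $\xi_j\in\{1,2\}$. At $(j,x)$, the label distribution and the two benchmarks all have the form $v_{j,\theta}$, with $\theta$ given by the table.

| $x$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| probability of $x$ | 6/16 | 1/16 | 3/16 | 6/16 |
| truth if $\xi_j=1$ | 5/6 | 1 | 2/3 | 0 |
| truth if $\xi_j=2$ | 1 | 0 | 1/3 | 1/6 |
| $h_1$ | 6/7 | 6/7 | 2/9 | 2/9 |
| $h_2$ | 7/9 | 1/7 | 7/9 | 1/7 |

Averaging the rows shows that $\mathbb E[e_Y\mid j,h_i(X)]=h_i(X)$ in both states. Both benchmarks are thus calibrated for every $\xi$.

Let $\theta_1:=3/4$ and $\theta_2:=1/4$. In state $i$, the truth and $h_i$ lie on the same side of $\theta_i$ at every $x$.

*Losses.* For $i\in\{1,2\}$, let $A_i$ consist of the relabelings of the following sorted actions. If $\xi_j\ne i$, include $a_j$. If $\xi_j=i$, include
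$$\text{bet}_j:=a_j+\frac\gamma2e_1,\qquad\text{pass}_j:=a_j+\frac\gamma2\Big(p_j(1,1)+\frac{\theta_i}4\Big)\mathbf 1.$$
At a forecast $v$, the best relabeling of a sorted action $a$ has value $\langle a,G(v)\rangle$. At $v_{j,\theta}$ with $\theta\in[0,1]$, it follows that:

- every action of a type $j'\ne j$ is suboptimal by at least $\gamma/2$;
- if $\xi_j=i$, the value of $\text{bet}_j$ exceeds that of $\text{pass}_j$ by $\gamma(\theta-\theta_i)/8$.

So the sorted action that is optimal at $h_i(X)$ is also optimal at the truth. By calibration, tie-breaking at $h_i(X)$ does not affect the expected utility. Hence $h_i$ attains the Bayes risk of $\ell_{A_i}$, and the excess loss of any predictor over $h_i$ is the expectation of a nonnegative pointwise regret.

*Decoding.* Guess $\xi_j=1$ if $G(f(j,2))(1,1)>p_j(1,1)+1/8$, and guess $\xi_j=2$ otherwise.

If $\xi_j=1$ and the guess is wrong, no relabeling of $\text{bet}_j$ is optimal in $A_1$ at $f(j,2)$. If $\xi_j=2$ and the guess is wrong, no relabeling of $\text{pass}_j$ is optimal in $A_2$. At $x=2$, the true $\theta$ is at distance $1/4$ from $\theta_{\xi_j}$, so the regret is at least $\gamma/32$ in either case.

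The two excess losses therefore sum to at least $\gamma/512$ times the error rate of the guess. For an $\varepsilon$-omnipredictor, this rate is at most $1024\varepsilon/\gamma=1/16$. By (D), $n>M/10$. Proposition 3 and (1) give the result when $\varepsilon_0$ is small enough. ∎

**Proof of Proposition 4.** Let the input $j$ be uniform on $[M]$, with hidden bit $\xi_j$. The label is $1$ if $\xi_j=1$, and is uniform on $[k]$ if $\xi_j=0$. Put $\theta_1:=1/2$ and $\theta_2:=3/4$. For each $i$, choose distinct sorted forecasts $h_i(1),\dots,h_i(M)$ whose unique largest entry is $\theta_i$.

Let $S(v):=v+(1-\|v\|_2^2)\mathbf 1/2\in[0,1]^k$ be the quadratic utility. Let $b_{ij}:=e_1$ if $\xi_j=1$, and $b_{ij}:=\theta_i\mathbf 1$ otherwise. Let $A_i$ consist of the relabelings of $e_1/2$, of $\theta_i\mathbf 1/2$, and of the vectors $(b_{ij}+\varepsilon S(h_i(j)))/2$.

By strict properness of $S$, the forecast $h_i(j)$ selects the action with index $j$. Thus $h_i$ is within $\varepsilon/2$ of the Bayes loss at every input.

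Guess $\xi_j=1$ when the largest entry of $f(j)$ is at least $5/8$. If $\xi_j=0$ and the guess is wrong, $f$ bets on one label in $A_1$. If $\xi_j=1$ and the guess is wrong, $f$ declines to bet in $A_2$. Ignoring the quadratic terms, these mistakes cost at least $1/12$ and $1/8$.

The two excess losses therefore sum to at least $1/12$ times the error rate, minus $\varepsilon$. If both are at most $\varepsilon$, the rate is at most $36\varepsilon<1/16$. By (D), $n>M/10$, and $M$ is arbitrary. ∎

### A.5 Auditing

**Lemma A.1 (Packing bound).** *Suppose that $v_1,\dots,v_M$ are sorted forecasts at pairwise distance more than $2\varepsilon$. Suppose also that there are vectors $z_j$ with $v_j\pm z_j\in\Delta$ and $\|z_j\|\ge1/4$. If $M\ge2$ and $\varepsilon<\tau_0/12$, then $n_{\rm audit}\ge cM^{2/3}$.*

*Proof.* Given distributions $\mu^+,\mu^-$ on $[M]$, draw a uniform sign $\omega$, then $j\sim\mu^\omega$, then $Y\sim v_j+\omega z_j$. Report $V=v_j$. If $\mu^+=\mu^-$, then $V$ is calibrated.

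For any $\varepsilon$-perturbation $V'$, the sorted forecast $G(V')$ determines $j$, and $R(V',Y)=Y$. Hence
$$\mathrm{SCE}(V')\ge\sum_j\tfrac12|\mu_j^+-\mu_j^-|\,\|z_j\|-\varepsilon\ge\tfrac14\mathrm{TV}(\mu^+,\mu^-)-\varepsilon.$$
This exceeds $2\varepsilon$ when the distance is at least $\tau_0$. An auditor therefore solves the testing problem in (T). ∎

**Proof of Theorem 3.** For the upper bound, take a net of radius $\varepsilon$. By Hoeffding's inequality and a union bound over rules, $Cs|\mathcal G|\varepsilon^{-2}\log k$ samples estimate $\max_J\mathbb E\langle J(V),e_Y-V\rangle$ within $\varepsilon/3$, with probability $2/3$. This maximum is zero if $V$ is calibrated. By (4), it exceeds $\varepsilon$ if $\mathrm{SCE}(r(V))>2\varepsilon$. Accept when the estimate is at most $\varepsilon/2$.

For the lower bound, use Proposition 3 with $\gamma=2^{14}\varepsilon$. By Lemma 1,
$$2\gamma\le\langle a_j-a_{j'},p_j-p_{j'}\rangle\le2\|p_j-p_{j'}\|.$$
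Apply Lemma A.1 with $v_j=p_j$ and $z_j=(e_1-e_2)/4$, and then (1). ∎

From now on $s=1$. We write $F_v(T)$ for the top-$T$ mass of $v$, and $R$ for the rank $R(V,Y)\in[k]$.

**Lemma A.2 (Quantile classes).** *Let $d\ge1$ be an integer and let $\beta>0$. The concave nondecreasing functions $F:\{0,\dots,k\}\to[0,1]$ with $F(0)=0$ can be partitioned into at most $(2+\beta^{-1}\log k)^d$ classes of uniform diameter at most $1/(d+1)+\beta$.*

*Proof.* For $i\in[d]$, let $T_i(F)$ be the least $T$ with $F(T)\ge i/(d+1)$, or $\infty$ if there is none. Classify $F$ by the values $\lfloor\beta^{-1}\log T_i(F)\rfloor$.

Take $F,F'$ in one class and fix $T$. Let $i\in\{0,\dots,d\}$ be the largest index with $F(T)\ge i/(d+1)$, so that $F(T)\le(i+1)/(d+1)$. If $i\ge1$, then $T\ge e^{-\beta}T_i(F')$, and concavity gives
$$F'(T)\ge e^{-\beta}\frac i{d+1}\ge\frac i{d+1}-\beta.$$
The same lower bound is trivial for $i=0$. ∎

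Let $U$ be uniform between $F_V(R-1)$ and $F_V(R)$, given $(V,Y)$. This is the randomized probability integral transform. If $V$ is calibrated, then $U$ is uniform on $[0,1]$ given $V$. In every case,
$$\{U<F_V(T)\}\subseteq\{R\le T\}\subseteq\{U\le F_V(T)\}.\tag{7}$$

**Proof of Theorem 4.** Let $d:=\lfloor1/(2\varepsilon)\rfloor$, so that $1/(d+1)<2\varepsilon<1/d$.

*Upper bound.* Choose $\beta>0$ with $2\varepsilon':=1/(d+1)+\beta<2\varepsilon$, and partition the functions $F_v$ by Lemma A.2. For each class, define $F^*(0):=0$ and
$$F^*(T):=\min\{1,\ \inf_F F(T)+\varepsilon'\}\quad\text{for }T\ge1,$$
where the infimum is over the class. This function is concave and nondecreasing, equals $1$ at $k$, and is within $\varepsilon'$ of every member. After a small change that makes the increments strictly decreasing, these centers form a net $\mathcal G$ of radius $\varepsilon$ and size $O_\varepsilon((\log k)^d)$.

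Let $m:=\lceil2/\varepsilon\rceil$ and $Z:=\lceil mU\rceil$. Let $\tau$ be the total variation distance between the laws of $(g(V),Z)$ and $(g(V),Z')$, where $Z'$ is independent and uniform on $[m]$. Calibration implies $\tau=0$. Since $F_V$ is within $\varepsilon$ of $F_{g(V)}$, (7) gives
$$\mathrm{SCE}(r(V))\le\varepsilon+1/m+\tau.$$
So $\tau>\varepsilon/2$ whenever the auditor must reject. Disjoint halves of the data give independent samples from the two laws, and by (T), $O_\varepsilon((\log k)^{2d/3})$ samples suffice.

*Lower bound.* Choose an integer $A\ge2$ with $1/d-1/A>2\varepsilon$, and put $m:=\lfloor\log k/(d\log A)\rfloor$. For $x\in[m]^d$, let $v_x$ be the average over $i\in[d]$ of the uniform distributions on the first $A^{(i-1)m+x_i}$ labels.

If $x_i<x_i'$, then at $T=A^{(i-1)m+x_i}$,
$$F_{v_x}(T)\ge\frac id,\qquad F_{v_{x'}}(T)\le\frac{i-1}d+\frac1A.$$
The $m^d$ forecasts are therefore more than $2\varepsilon$ apart.

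Let $z_x$ have partial sums $\min\{F_{v_x},1-F_{v_x}\}$. Then $v_x\pm z_x$ have partial sums $\min\{2F_{v_x},1\}$ and $(2F_{v_x}-1)_+$, so both are forecasts. No entry of $v_x$ exceeds $1/2$, so $\|z_x\|\ge1/4$. Lemma A.1 gives $n_{\rm audit}\ge cm^{2d/3}$. ∎

**Proof of Proposition 5.** Let $\eta:=\varepsilon/10$ and $m:=\lceil C\eta^{-2}\log(1/\eta)\rceil$. For each example, draw two independent batches of $m$ labels from $V$.

*The first batch estimates $F_V$.* We have
$$F_V(T)=\min_{\lambda\ge0}\Big\{\lambda T+\mathbb E_{Y'\sim V}\big(1-\lambda/V(Y')\big)_+\Big\}.$$
Replace the expectation by the batch average to obtain $\hat F$. The integrand is a monotone $[0,1]$-valued function of $V(Y')$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the event $E_1:=\{\max_T|\hat F(T)-F_V(T)|\le\eta\}$ fails with probability at most $\eta$.

Let $D$ be the class of $\hat F$ in Lemma A.2, with $d=\lceil1/\eta\rceil$ and $\beta=\eta$. The minimum defining $\hat F(T)$ is attained at $0$ or at a sampled probability, so binary search computes $D$ efficiently.

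On $E_1$, the functions $F_V$ that lead to one class have diameter at most $4\eta$. Fix a strictly decreasing center $g_D$ within $5\eta$ of them. On $E_1$, let $V'$ be $g_D$ arranged in the order of $V$. Off $E_1$, let $V':=V$. Then $V'$ is an $\varepsilon$-perturbation.

*The second batch estimates $U$.* Let $Z\in[m+1]$ be the position of $Y$ among itself and the second batch, in the order given by $V$, with copies of one label ordered at random. Given $V$, $U$ and the first batch, $Z-1$ is binomial with parameters $m$ and $U$. Hence $E_2:=\{|Z/(m+1)-U|\le\eta\}$ fails with probability at most $\eta$.

*The test.* Let $\tau$ be the total variation distance between the laws of $(D,Z)$ and $(D,Z')$, with $Z'$ independent and uniform on $[m+1]$. Calibration implies $\tau=0$. On $E_1\cap E_2$, (7) gives
$$\mathbf 1\Big\{\frac Z{m+1}<F_{g_D}(T)-6\eta\Big\}\le\mathbf 1\{R\le T\}\le\mathbf 1\Big\{\frac Z{m+1}\le F_{g_D}(T)+6\eta\Big\}.$$
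By Jensen's inequality, we may bound $\mathrm{SCE}(V')$ by conditioning on $D$ on the event $E_1$, and on $V$ off it. This gives
$$\mathrm{SCE}(V')\le\mathbb P(E_1^c)+\mathbb P(E_1^c\cup E_2^c)+6\eta+\frac1{m+1}+\tau\le\varepsilon+\tau.$$
So $\tau>\varepsilon$ whenever the auditor must reject. The pair $(D,Z)$ takes $(\varepsilon^{-1}\log k)^{O(1/\varepsilon)}$ values, and (T) completes the proof. ∎
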